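# Centered Semi-Supervised Regularization on High Dimensional Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai and Couillet (2021) determined the high dimensional law of the scores of centered graph regularization when the weights are a smooth function of the distances. The $k$-nearest neighbor graph, on which their real-data experiments are run, was left outside the theory. We determine the law of the scores on this graph, for Gaussian mixtures with unequal priors and covariances, when $k$, the sample size and the dimension grow proportionally. The limit is a continuous mixture of Gaussians indexed by the norm of the data point. On isotropic data the method reaches the oracle accuracy as unlabelled data accumulate. It also detects covariance differences to which smooth kernels are blind, but it uses a difference in total variance with the wrong sign, and can then do worse than a random guess.

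## 1. Introduction

Graph-based semi-supervised learning spreads a few known labels along a similarity graph. In high dimension, the usual Laplacian method gains almost nothing from unlabelled samples (Mai and Couillet, 2018). Mai and Couillet (2021) corrected this by centering the similarities, and their main theorem gives the asymptotic distribution of the resulting scores.

That theorem rests on a Taylor expansion of the weights $h(\|x_i-x_j\|^2/p)$ around the common value of all distances. As its authors point out, it does not cover the $k$-nearest neighbor (kNN) graph. There the weights jump precisely where the distances concentrate, and each of them depends on the whole sample. Later extensions treat other data distributions and objectives, but with linear similarities (Feofanov et al., 2023; Leger and Couillet, 2024).

This article extends the analysis to the kNN graph. Section 2 recalls the method and the known result. Section 3 shows that the centered kNN matrix contains a large negative semidefinite term, which has no counterpart for smooth kernels. Section 4 states our main result, Theorem 2, and draws its consequences. Section 5 discusses related work. The longer proofs are in the appendices.

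*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $P=I_n-\frac1n1_n1_n^T$, and $\varphi,\Phi$ are the standard Gaussian density and distribution function. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for all $D$. We write $X\prec u$, or $X=O_\prec(u)$, if $|X|\le n^\epsilon u$ w.o.p. for all $\epsilon>0$. The sign $\lesssim$ hides a constant.

## 2. Background

### 2.1 Centered Regularization Method

Among $x_1,\dots,x_n\in\mathbb R^p$, the first $n_l$ carry labels $\pm1$ and the other $n_u$ are unlabelled. Let $f_l$ be the label vector minus its average. Given a symmetric weight matrix $W$, put $\hat W=PWP$. Centered regularization solves
$$\min_{f_u}\ -f^T\hat Wf\quad\text{subject to}\quad\|f_u\|^2=n_ue^2,\qquad f=(f_l,f_u),\tag{1}$$
and classifies by the signs of $f_u$. Write the Lagrange multiplier as $\alpha\sqrt p$, and let $\lambda_+=\lambda_{\max}(\hat W_{uu})/\sqrt p$. For $\alpha>\lambda_+$ the Lagrangian is strictly convex, so
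$$f_u(\alpha)=(\alpha\sqrt p\,I-\hat W_{uu})^{-1}\hat W_{ul}f_l\tag{2}$$
solves (1) with $n_ue^2=\|f_u(\alpha)\|^2$.

### 2.2 High Dimensional Behaviour with Smooth Kernels

The samples are i.i.d., drawn from $\mathcal N(\mu_a,C_a)$ with probability $\rho_a\in(0,1)$, $a=1,2$. Set
$$\mu=\mu_2-\mu_1,\qquad C=\rho_1C_1+\rho_2C_2,\qquad \Delta=C_2-C_1.$$
Encode class 1 by $y=-\rho_2$ and class 2 by $y=\rho_1$. After a translation,
$$x_i=y_i\mu+C_{y_i}^{1/2}z_i,\qquad C_y=C+y\Delta,\qquad z_i\sim\mathcal N(0,I_p),$$
and $f_l$ is $(2y_i)_{i\le n_l}$ minus its average.

**Assumption 1.** As $p\to\infty$:

1. $\|\mu\|$, $\|C_a\|$ and $\|C_a^{-1}\|$ are bounded.
2. $\operatorname{tr}\Delta/(2\sqrt p)\to d_1$, $\operatorname{tr}\Delta^2/\sqrt p\to d_2$, and $\operatorname{tr}C\Delta=O(\sqrt p)$.
3. $n_l/p\to c_l>0$, $n_u/p\to c_u>0$ and $k/n\to\kappa\in(0,1)$. We put $c=c_l+c_u$.
4. $\operatorname{tr}C^2=p$, the spectral distribution of $C$ converges to a law $\pi$, and $\mu^TB\mu$ converges whenever $B$ is a fixed (possibly empty) product of the two covariances.

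Item 4 fixes the unit of length, and its limits always exist along a subsequence. Apart from the growth of $k$, the only real addition to the model of Mai and Couillet is $\operatorname{tr}C\Delta=O(\sqrt p)$. It is void in the setting $\Delta=0$ of their main theorem.

For $\Delta=0$ and a smooth kernel, that theorem states that an unlabelled score is asymptotically $\mathcal N(y_im,\sigma^2)$, where
$$c_um=\theta\,(2c_l+c_um),\qquad c_u^2\sigma^2=\rho(2c_l+c_um)^2\varsigma+q\,[4\rho c_l+c_u(\rho m^2+\sigma^2)].\tag{3}$$
Here $\rho=\rho_1\rho_2$, $\theta=\rho\xi\mu^TR\mu$, $\varsigma=\rho\xi^2\mu^TRCR\mu$ and $q=\xi^2\operatorname{tr}(RC)^2/p$, with $R=(I-\xi C)^{-1}$ and a scalar $\xi$ determined by $e$.

## 3. Centered Similarities of the Nearest Neighbor Graph

From now on, $A_{ij}=1$ if $x_j$ is one of the $k$ nearest neighbors of $x_i$ among the other samples, $A_{ij}=0$ otherwise, and $W_{ij}=\max(A_{ij},A_{ji})$. Put
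$$s_i=\frac{\|x_i\|^2-\operatorname{tr}C}{2\sqrt p},\qquad g_{ij}=\frac{x_i^Tx_j}{\sqrt p}.$$
The pair $(y_i,s_i)$ converges in law to $(y,s)$, where $s\mid y\sim\mathcal N(d_1y,\frac12)$. Let $\nu$ be the law of $s$, and define $r$ by $\mathbb E\,\Phi(r-s)=\kappa$.

For $i\ne j$ we have $A_{ij}=\mathbf 1\{g_{ij}\ge s_j-r_i\}$, with a data-dependent threshold $r_i$ close to $r$. Points of small norm are thus neighbors of many others, and an edge is present with probability about $H_{ij}=\Phi(r-s_i\wedge s_j)$. Centering does not remove this term. With $1_t=(\mathbf 1\{s_i>t\})_{i\le n}$,
$$H=1_n1_n^T-\int\varphi(t-r)\,1_t1_t^T\,dt.$$
Setting $K=(W-H)/\sqrt p$, we obtain
$$\frac{\hat W}{\sqrt p}=PKP-N,\qquad w^TNw=\frac1{\sqrt p}\int\varphi(t-r)\,(1_t^TPw)^2\,dt\ \ge0.\tag{4}$$

**Proposition 1.** Under Assumption 1, $\|K\|=O_P(1)$ and $\lambda_+=O_P(1)$, whereas $\|\hat W_{uu}\|$ is of order $n$.

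The algorithm of Mai and Couillet takes the multiplier above $\|\hat W_{uu}\|$. On the kNN graph, problem (1) admits much smaller multipliers, of order $\sqrt p$, and these are the ones we study. At this scale $N$ acts as a constraint: it forces the average of all scores with a given norm $s$ to be independent of $s$.

## 4. Performance Analysis

### 4.1 Statistical Characterization

With $t=s\wedge s'-r$, define
$$a(s,s')=\varphi(t),\qquad b(s,s')=\tfrac12t\varphi(t),\qquad v(s,s')=\Phi(t)\Phi(-t)-\varphi(t)^2.$$
Let $\mathcal A,\mathcal B$ be the operators on $L^2(\nu)$ with kernels $a,b$, and let $\bar y(s)=\mathbb E[y\mid s]$.

The scalar $\xi$ of (3) now becomes a function of $s$, acting by multiplication. Let $T_\lambda(s,s')$ be the kernel of $\sum_{j\ge0}(\lambda\mathcal A\xi)^j\mathcal A$. The function $\xi$ solves
$$\xi=\frac{c_u}{\alpha-\Sigma},\qquad \Sigma(s)=\int v(s,s')\xi(s')\,d\nu(s')+\int\lambda\,[T_\lambda(s,s)-a(s,s)]\,d\pi(\lambda).\tag{5}$$
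Next, $\beta:\mathbb R\to\mathbb R^p$ and $\eta,J:\mathbb R\to\mathbb R$ solve the linear system
$$J=\operatorname{Var}(y\mid s)\,[2c_l+\xi(\mu^T\beta+\eta)],\qquad \beta=\mathcal A[J\mu+\xi(C+\bar y\Delta)\beta],\qquad \eta=d_2\,\mathcal BJ.\tag{6}$$
Finally, put $\bar f=-2c_l\,\mathbb E[y\Sigma(s)]/(\alpha c-c_l\mathbb E\Sigma(s))$ and
$$\begin{aligned}
c_u\,m_\alpha(y,s)&=c\bar f-2c_l\bar y(s)+\xi(s)\,[\mu^T\beta(s)+\eta(s)]\,[y-\bar y(s)],\\
c_u^2\,\sigma_\alpha^2(y,s)&=\xi(s)^2\,[\beta(s)^TC_y\beta(s)+V(s)],\\
V&=\mathcal K\,\mathbb E\big[c_l(2y-\bar f)^2+c_u\big((m_\alpha-\bar f)^2+\sigma_\alpha^2\big)\ \big|\ s\big],
\end{aligned}\tag{7}$$
where $\mathcal K$ has kernel $v(s,s')+\int\lambda^2T_\lambda(s,s')^2d\pi(\lambda)$.

For large $\alpha$, each system is a contraction in the supremum norm, with $\xi=O(1/\alpha)$. This defines a unique solution, analytic in $\alpha$. By item 4 of Assumption 1, $\mu^T\beta$ and $\beta^TC_y\beta$ converge as $p\to\infty$, and $m_\alpha,\sigma^2_\alpha$ denote the limiting values.

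**Theorem 2.** Let Assumption 1 hold, and let $W$ be the kNN graph. There is a constant $\alpha_*\in[0,\infty)$ such that $m_\alpha$ and $\sigma^2_\alpha$ continue analytically, in $L^2$ and $L^1$ respectively, to all $\alpha>\alpha_*$. Let $\mathfrak f_\alpha$ be a random variable with
$$\mathfrak f_\alpha\mid(y,s)\ \sim\ \mathcal N\big(m_\alpha(y,s),\sigma_\alpha^2(y,s)\big).$$
For every $\delta>0$, we have $\mathbb P(\lambda_+<\alpha_*-\delta)\to0$ and
$$\sup_{\lambda_++\delta\le\alpha\le1/\delta}\ \mathcal W_2\Big(\frac1{n_u}\sum_{i>n_l}\delta_{(y_i,s_i,f_i(\alpha))},\ \operatorname{Law}(y,s,\mathfrak f_\alpha)\Big)\longrightarrow0$$
in probability, where $\mathcal W_2$ is the quadratic Wasserstein distance.

The uniformity allows $\alpha$ to be chosen from the data. The corresponding norm in (1) is $e^2=\mathbb E\mathfrak f_\alpha^2+o_P(1)$. Whenever $\mathfrak f_\alpha$ has no atom at zero, the accuracy converges to $\mathbb P(y\mathfrak f_\alpha>0)$.

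For $\Delta=0$ we have $\bar y=\eta=\bar f=0$. If one also takes $a$ constant and $v=0$, as for a linear similarity, then $T_\lambda=a/(1-\lambda a\xi)$, and (6)–(7) reduce to (3) with $a\xi$ in place of $\xi$. So the earlier formulas are the scalar case of ours.

### 4.2 Consistent Learning from Unlabelled Data

The first consequence is that abundant unlabelled data make up for the information lost in passing from distances to neighbors.

**Proposition 3.** Let both covariances equal $I_p$, let $\rho_1=\rho_2$ and $\|\mu\|\to\mu_0>0$, and fix $\kappa$, $c_l$ and $\epsilon>0$. For all large enough $c_u$, there is a constant $\alpha$ such that, with probability tending to one, $\alpha>\lambda_+$ and the accuracy of $f_u(\alpha)$ exceeds $\Phi(\mu_0/2)-\epsilon$.

The value $\Phi(\mu_0/2)$ is the accuracy of the Bayes classifier that knows both means.

### 4.3 Classes with Different Covariances

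Two effects appear that smooth kernels do not show. The first is harmful.

**Corollary 4.** Suppose $d_1\ne0$.

1. For all $\alpha>\alpha_*$, $\ \mathbb E[\mathfrak f_\alpha\mid s]=\mathbb E\mathfrak f_\alpha-(2c_l/c_u)\,\bar y(s)$.
2. If $\mu=0$ and $d_2=0$, then $\mathbb E[y\mathfrak f_\alpha]=-(2c_l/c_u)\,\mathbb E\bar y(s)^2<0$ for all $\alpha>\alpha_*$.
3. If $\rho_1=\rho_2$, then whatever $\mu$ and $d_2$, the asymptotic accuracy tends to $\Phi(-|d_1|/\sqrt2)<\frac12$ as $\alpha\to\infty$.

*Proof.* For large $\alpha$, the first claim is read off (7). So is the second, since then $\beta=\eta=0$. Both identities persist under analytic continuation. As $\alpha\to\infty$, $\xi$ and $\bar f$ vanish, so $\mathfrak f_\alpha\to-(2c_l/c_u)\bar y(s)$ in $L^2$. With equal priors, $\bar y(s)$ has the sign of $d_1s$, which gives the third claim. ∎

The constraint imposed by $N$ explains the reversal. Where the labelled scores are mostly positive, the unlabelled scores must compensate by being negative.

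The second effect is beneficial. If $\mu=0$ and $d_1=0$, the generalized theorem in the appendix of Mai and Couillet (2021) gives both classes the same mean score for every smooth kernel.

**Corollary 5.** There is an absolute constant $\kappa_0>0$ such that, if $\mu=0$, $d_1=0$, $d_2>0$ and $\kappa<\kappa_0$, then $\mathbb E[y\mathfrak f_\alpha]>0$ for all large $\alpha$.

*Proof.* By (6)–(7), $\alpha\,\mathbb E[y\mathfrak f_\alpha]\to2\rho^2c_ld_2\,\mathbb Eb(s,s')$, with $s,s'$ independent of law $\nu$. The quantity $2\mathbb Eb(s,s')$ is the derivative at $r$ of the density of $s\wedge s'-G$, where $G$ is an independent standard Gaussian. This density is smooth, positive and log-concave, so its derivative is positive to the left of its mode. Finally, $r\to-\infty$ as $\kappa\to0$. ∎

An example is given by equal priors and covariances $I_p\pm p^{-1/4}E$, with $E$ diagonal, of trace zero and with entries $\pm1$.

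## 5. Further Discussion

Feofanov et al. (2023) and Leger and Couillet (2024) extend (3) to concentrated data, with more general objectives or several tasks. Their similarities are linear and their score laws Gaussian. Lelarge and Miolane (2019) compute the Bayes risk for isotropic mixtures.

For nonsmooth inner-product kernels on isotropic data, Cheng and Singer (2013) and Do and Vu (2013) found the limiting spectrum. With constant $a,v$ and $C=I_p$, (5) is their equation. Liao, Couillet and Mahoney (2021) analysed spectral clustering with such kernels, including spurious eigenvectors. That the second Hermite coefficient of a kernel responds to $\operatorname{tr}\Delta^2$ was observed by Liao and Couillet (2019). These models have neither data-dependent thresholds nor the term $N$.

The link between small norms and high degrees is the hubness phenomenon of Radovanović et al. (2010). Chen and Friedman (2017) noted, in two-sample testing, that points of the more dispersed class tend to find their neighbors in the other class. This is the geometry behind Corollary 4.

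## 6. Concluding Remarks

On the kNN graph the norm of a point survives centering. It governs the law of the score, and it can reverse its sign.

Our analysis has limits. It assumes Gaussian classes and $k$ proportional to $n$. It treats bounded $\alpha$ at a fixed distance above $\lambda_+$, so it does not cover every value of $e$ in (1). We also do not identify the limit of $\lambda_+$.

## Appendix A. Proof of Theorem 2

### A.1 Main Idea

We replace $K$ by a matrix with smooth entries, and the force exerted by $N$ by an explicit function of $s_i$. This auxiliary problem is solved by the leave-one-out method, as in El Karoui et al. (2013) and Mai and Couillet (2021), combined with the Hermite expansion of Cheng and Singer (2013). An energy estimate then shows that its solution is close to (2) for large $\alpha$. Analytic continuation gives the remaining values.

### A.2 Detailed Arguments

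In the appendices, $\nu$ and $r$ are computed from the finite-$p$ values of $d_1$ and $\kappa$, which changes no limit. By the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, the empirical law of the $s_i$ is within $O_\prec(n^{-1/2})$ of $\nu$ in Kolmogorov distance. The same holds on the unlabelled set.

Call a random vector $w$ *balanced* if $\|w\|=O_P(\sqrt n)$ and $\sup_t|1_t^Tw|=o_P(n)$. We use two facts.

**(B1)** If $w$ is balanced and a function $\zeta$ has supremum and total variation $O_P(1)$, then $\sum_i\zeta(s_i)w_i=o_P(n)$. This follows by summation by parts.

**(B2)** If $\|w\|^2+w^TNw=O_P(n)$, then $Pw$ is balanced. Indeed, $t\mapsto n^{-1}1_t^TPw$ tends to zero in $L^2(\varphi(t-r)dt)$ by (4). By Cauchy–Schwarz, its increment over any interval $I$ is at most $O_P(1)(\nu(I)+o_P(1))^{1/2}$.

Fix $\varepsilon>0$. Choose a finite partition of $\mathbb R$ into intervals, called *cells*, and smooth functions $\psi_s:\mathbb R\to[0,1]$ with bounded derivatives, depending only on the cell of $s$. Choose them so that $\psi_s(g)=\mathbf 1\{g\ge s-r\}$ except on an interval of length $\varepsilon$ or on $\{|g|\ge1/\varepsilon\}$. For $G\sim\mathcal N(0,1)$ and $\psi=\psi_{s\wedge s'}$, set
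$$a_\varepsilon=\mathbb E\psi'(G),\qquad b_\varepsilon=\tfrac12\mathbb E\psi''(G),\qquad v_\varepsilon=\operatorname{Var}\psi(G)-a_\varepsilon^2.$$
These converge uniformly to $a,b,v$ as $\varepsilon\to0$. With $\chi_i=(x_i^TCx_i-p)/\sqrt p$, define $K^\circ_{ii}=0$ and
$$K^\circ_{ij}=\frac{\psi_{s_i\wedge s_j}(g_{ij})-\mathbb E_G\psi_{s_i\wedge s_j}(G)}{\sqrt p}-b_\varepsilon(s_i,s_j)\frac{\chi_i+\chi_j}p.$$
The following lemma is proved in Appendix C.

**Lemma 6.** We have $K=K^\circ+S+S^T+R$, where $\|S\|=O_P(1)$ and, w.o.p.,
$$\|K^\circ\|\le\Lambda(1+c),\qquad\|R\|\le o_\varepsilon(1)(1+c).$$
The constant $\Lambda$ depends on neither $\varepsilon$ nor $c$, and $o_\varepsilon(1)\to0$ as $\varepsilon\to0$, independently of $c$. If $w$ is balanced, then $\|Sw\|=o_P(\sqrt n)$ and $(S^Tw)_i=\zeta_w(s_i)$, where $\zeta_w$ has supremum and total variation $O_P(1)$.

In Steps 1–4, and until the end of Step 5, $a,b,v$ stand for $a_\varepsilon,b_\varepsilon,v_\varepsilon$, also in (5)–(7). We take $\alpha\ge\alpha_0$, a large constant independent of $\varepsilon$. Quantities are set to zero on the negligible events where the w.o.p. norm bounds fail.

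Given $y_i$ and $x_j$, the variable $g_{ij}$ is Gaussian with mean and variance
$$\bar g_{ij}=\frac{y_i\mu^Tx_j}{\sqrt p},\qquad \sigma_{ij}^2=1+\frac{\chi_j}{\sqrt p}+\frac{y_i\operatorname{tr}C\Delta+y_iy_j\operatorname{tr}\Delta^2}p+O_\prec(p^{-3/4}).\tag{8}$$
The matrix $X=[x_1,\dots,x_n]$ satisfies $\|X\|^2\lesssim n+p$ w.o.p. We write $\overline{\operatorname{tr}}=p^{-1}\operatorname{tr}$, and note that $\overline{\operatorname{tr}}\,B\Delta\to0$ for bounded $B$.

#### Step 1: Statistics of one row

Condition on $y_i$ and on the other samples. In the coefficients of row $i$ of $K^\circ$, replace $s_i$ by a fixed value $s$; there are finitely many cases. Call the resulting vector $h$. For $\|w\|\lesssim\sqrt n$, write
$$h^Tw=x_i^T\beta_w(s)+y_i\eta_w(s)+Z_w,\tag{9}$$
$$\beta_w(s)=\frac1p\sum_ja(s,s_j)w_jx_j,\qquad \eta_w(s)=\frac{d_2}p\sum_jb(s,s_j)w_jy_j.$$
We claim that w.o.p., uniformly in $w,w'$,
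$$\mathbb EZ_w=o(1),\qquad \operatorname{Cov}(Z_w,Z_{w'})=\frac1p\sum_jv(s,s_j)w_jw'_j+o(1),\tag{10}$$
and that $Z_w$ has covariance $o(1)$ with $s_i$ and with every unit linear form in $x_i$.

The mean follows from (8) and the expansion
$$\mathbb E\psi(g_{ij})-\mathbb E\psi(G)=a\,\bar g_{ij}+b\,(\sigma_{ij}^2-1)+O_\prec(1/p).$$
The correction in $K^\circ$ cancels the terms containing $\chi_j$ and $\operatorname{tr}C\Delta$.

For the covariances, expand $Z_w$ into Hermite components in $z_i$, and write $y=y_i$.

*Degree one.* We subtracted $x_i^T\beta_w$, so the remaining linear coefficients are $O_\prec(p^{-1/2})$. This component has $L^2$ norm $o(1)$.

*Degrees three and higher.* The correlation of $g_{ij}$ and $g_{il}$ is $\prec p^{-1/2}$ for $j\ne l$. Cross terms therefore contribute $\prec np^{-3/2}$.

*Degree two.* Up to $o(1)$ in $L^2$, this component is the centered quadratic form with matrix
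$$p^{-1/2}\sum_jw_jb(s,s_j)E_j,\qquad E_j=p^{-1}C_y^{1/2}(x_jx_j^T-C)C_y^{1/2}.$$
Since $\operatorname{tr}E_jC_y=o(1)$ uniformly, its covariance with $s_i$ vanishes. Moreover, uniformly in $j,l$,
$$\operatorname{tr}E_jE_l=p^{-1}\big[\tilde g_{jl}^2-\overline{\operatorname{tr}}\,C^4+o(1)\big],\qquad \tilde g_{jl}=x_j^TC_yx_l/\sqrt p.$$
The proof of Lemma 7 below applies to $\tilde g_{jl}^2$ truncated at $\log^2n$. It shows that the off-diagonal matrix with entries $\tilde g_{jl}^2-\mathbb E[\tilde g_{jl}^2\mid y_j,x_l]$ has norm $\prec\sqrt n$. These conditional means equal $\overline{\operatorname{tr}}\,C^4+o(1)$. So the Gram matrix of the $E_j$ is $I+o(1)$ in operator norm, and the claim follows.

The gradient of $h^Tw$ in $z_i$ has norm $\lesssim1+\|z_i\|/\sqrt p$, so all moments of $h^Tw$ are bounded. Its Hessian has norm $\lesssim(1+\|w\|_\infty)/\sqrt p$.

Chatterjee (2009, Theorem 2.2) shows that a $C^2$ function $F$ of a standard Gaussian vector is within
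$$2\sqrt5\,(\mathbb E\|\nabla F\|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F$$
in total variation of the Gaussian with the same mean and variance. Apply this to linear combinations. If $\|w\|_\infty=o(\sqrt n)$, then given $y_i$, the variable $s_i$, the linear forms in $x_i$, and the variables $Z_w$ are asymptotically jointly Gaussian, and these three groups are independent. We may therefore set $s=s_i$ again.

Finally, let $a_s=\operatorname{diag}(a(s,s_j))$, and let $Q,B$ be bounded matrices independent of sample $i$. The covariance computation gives the means in
$$\begin{aligned}
h^TQh&=p^{-1}\textstyle\sum_jv(s,s_j)Q_{jj}+p^{-2}\operatorname{tr}CXa_sQa_sX^T+o_P(1),\\
p^{-1}h^TQX^TBx_i&=p^{-2}\operatorname{tr}BCXa_sQX^T+o_P(1),
\end{aligned}\tag{11}$$
where $X$ omits $x_i$. The variances are $O(1/p)$ by the Gaussian Poincaré inequality.

#### Step 2: The resolvent

Let $\mathsf G=(\alpha I-K^\circ_{uu})^{-1}$, padded with zeros on the labelled set. A superscript $(i)$ means that sample $i$ is removed. Let $h_i$ be row $i$ of $K^\circ$ without its diagonal entry, and put
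$$\Sigma_i=h_i^T\mathsf G^{(i)}h_i,\qquad \hat T(s,s')=a(s,s')I_p+p^{-1}Xa_s\mathsf Ga_{s'}X^T.$$
For unlabelled $i$, Schur's formula gives $\mathsf G_{ii}=(\alpha-\Sigma_i)^{-1}$ and $\mathsf G_{ij}=\mathsf G_{ii}(\mathsf G^{(i)}h_i)_j$. Also, $\mathsf G-\mathsf G^{(i)}$ has bounded rank and norm. Hence (11) gives
$$\Sigma_i=\frac1p\sum_jv(s_i,s_j)\mathsf G_{jj}+\overline{\operatorname{tr}}\,C\hat T(s_i,s_i)+o_P(1),$$
$$\overline{\operatorname{tr}}\,B\hat T(s,s')=a(s,s')\,\overline{\operatorname{tr}}\,B+\frac1p\sum_ia(s,s_i)\mathsf G_{ii}\,\overline{\operatorname{tr}}\,BC\hat T(s_i,s')+o_P(1).$$

Let $T_C$ be the matrix obtained by substituting $C$ for $\lambda$ in $T_\lambda$. Define, for unlabelled $i$,
$$e_1=\limsup\mathbb E|\mathsf G_{ii}-\xi(s_i)/c_u|,\qquad e_2=\limsup\sup_{\|B\|\le1,\,s,s'}\mathbb E\,|\overline{\operatorname{tr}}\,B(\hat T-T_C)(s,s')|.$$
Comparing with (5) and with $T_\lambda=a+\lambda\mathcal A\xi T_\lambda$ yields $e_1\lesssim\alpha^{-2}(e_1+e_2)$ and $e_2\lesssim e_1+\alpha^{-1}e_2$. Thus $e_1=e_2=0$, and $\Sigma_i=\Sigma(s_i)+o_P(1)$ for labelled and unlabelled $i$.

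#### Step 3: The auxiliary scores

Put $\zeta=-\bar y(\mu^T\beta+\eta)-c_l(2\bar y-\bar f)/\xi$, and define $\hat f$ by
$$\hat f_i=2y_i-\bar f\quad(i\le n_l),\qquad \alpha\hat f_i=(K^\circ\hat f)_i+\zeta(s_i)\quad(i>n_l).$$
Then $\|\hat f\|\lesssim\sqrt n$. With $F_i=h_i^T\hat f^{(i)}$, we have the exact identities
$$\hat f_{-i}=\hat f^{(i)}+\hat f_i\,\mathsf G^{(i)}h_i,\qquad (K^\circ\hat f)_i=F_i+\Sigma_i\hat f_i.\tag{12}$$
For unlabelled $i$ they give $\hat f_i=\mathsf G_{ii}(\zeta(s_i)+F_i)$. By Step 1, all moments of $\hat f_i$ are bounded, so $\|\hat f\|_\infty\prec1$. The same holds with one or two samples removed.

Let $\hat\beta=\beta_{\hat f}$ and $\hat\eta=\eta_{\hat f}$. By (12), removing a sample changes $\hat f$ by $O_\prec(1)$ in norm. It therefore changes $\hat\beta$, $\hat\eta$, the covariances (10) and any other $F_i$ by $O_\prec(p^{-1/2})$.

Removing two samples $i,j$ now shows that their contributions to an empirical average are asymptotically independent given the remaining data. So, up to $o_P(1)$, such an average equals its expectation under (9), with $\hat\beta$, $\hat\eta$ and the covariances frozen. In these expectations $x\mid(y,s)\sim\mathcal N(y\mu,C_y)$. We apply this principle three times.

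*Linear statistics.* Let
$$U=c_l(2y-\bar f)+\xi(s)\,[\zeta(s)+x^T\hat\beta(s)+y\hat\eta(s)].$$
For a deterministic unit vector $e$,
$$e^T\hat\beta(t)=\mathbb E[a(t,s)\,U\,e^Tx]+o_P(1),\qquad \hat\eta(t)=d_2\,\mathbb E[b(t,s)\,Uy]+o_P(1).$$
By (6) and the choice of $\zeta$, the pair $(\beta,\eta)$ satisfies the same affine relations exactly. Their linear part is deterministic, of norm $O(1/\alpha)$. Taking the supremum over $e$ and $t$ of the expected errors, as in Step 2, we find for $\gamma=\hat\beta-\beta$ that
$$e^T\gamma(t)=o_P(1),\qquad \hat\eta(t)-\eta(t)=o_P(1).\tag{13}$$

*Quadratic statistics.* Primes on $\hat f,\beta,\gamma,T$ refer to a second value $\alpha'\ge\alpha_0$. For deterministic bounded $B$, equations (11) and (12) and Step 2 give
$$x_i^TB\gamma'(t')=x_i^TB\gamma'^{(i)}(t')+\hat f_i'\;\overline{\operatorname{tr}}\,BCT'_C(s_i,t')+o_P(1).$$
Multiply by $a(t,s_i)\hat f_i/p$ and sum over $i$. By (13), products of $\gamma'$ with deterministic vectors vanish, so
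$$\gamma(t)^TB\gamma'(t')=\mathbb E\big[a(t,s)\xi(s)\,\gamma(s)^TC_yB\gamma'(t')\big]+\frac1p\sum_ia(t,s_i)\hat f_i\hat f_i'\;\overline{\operatorname{tr}}\,BCT_C'(s_i,t')+o_P(1).$$
Iterate this relation. After $j$ iterations the remainder is $O(1/\alpha)^j$, and $\Delta$ can be dropped from the traces. This gives
$$\gamma(t)^TB\gamma'(t)=\frac1p\sum_i\hat f_i\hat f_i'\;\overline{\operatorname{tr}}\,BC\,T_C(t,s_i)T'_C(s_i,t)+o_P(1).$$
Take $B=C_y$ and use (9)–(10). The conditional covariance of $F_i$ and $F_i'$ is then $\beta^TC_y\beta'+\hat V+o_P(1)$, where
$$\hat V(t)=\frac1p\sum_j\Big[v(t,s_j)+\int\lambda^2T_\lambda(t,s_j)T'_\lambda(s_j,t)\,d\pi(\lambda)\Big]\hat f_j\hat f_j'.$$

*Closing the system.* Apply the averaging principle to this last sum. We get an affine equation for $\hat V$, whose linear part has norm $O(1/\alpha\alpha')$. So $\hat V$ has a deterministic limit, and for $\alpha=\alpha'$ the equation is the last line of (7).

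We conclude that the empirical law of $(y_i,s_i,\hat f_i+\bar f)_{i>n_l}$ converges in $\mathcal W_2$ to the law described by (7). The convergence holds jointly for finitely many $\alpha$, with a limit that is Gaussian given $(y,s)$.

Two further properties follow. First, the limiting conditional mean of an unlabelled $\hat f_i$ given $s$ is $-(c_l/c_u)(2\bar y(s)-\bar f)$. This cancels the labelled contribution, so $\hat f$ is balanced.

Second, by (12) and (B1), the average of $(K^\circ\hat f)_i+\zeta(s_i)$ over all $i$ has the same limit as that of $F_i+\zeta(s_i)$. This limit is the same on the labelled and unlabelled sets, and equals $-(c_l/c_u)\mathbb E[(\alpha-\Sigma)(2y-\bar f)]$. By the definition of $\bar f$, it is $-\alpha\bar f$. Writing $\boldsymbol\zeta=(\zeta(s_i))_i$, we obtain
$$\big\|\,[P(K^\circ\hat f+\boldsymbol\zeta)]_u-\alpha(\hat f+\bar f1_n)_u\big\|=o_P(\sqrt n).\tag{14}$$

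#### Step 4: Making the energy small

Since $\|N\|$ is of order $\sqrt n$, balance alone does not control $\hat f^TN\hat f$. We need cancellation on a finer scale. Partition $\mathbb R$ into intervals $D$ of equal mass $\nu(D)\sim n^{-2/5}$. Each contains $(1+o(1))n^{3/5}$ samples, and a fixed proportion of them are unlabelled. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each group $\{i:s_i\in D\}$. We claim that
$$\|\Pi\hat f\|=o_P(\sqrt n).\tag{15}$$

Fix $L$ large and $\ell\ll1/L$. Divide $[-L,L]$ into finitely many intervals $I$ of length at most $\ell$, refining the cells. Given $y_i$ and the direction $z_i/\|z_i\|$, each $I$ corresponds to an interval of radii $\|z_i\|$. On it, $ds_i/d\|z_i\|$ is of order one and constant up to a factor $1+o(1)$.

Call $i$ *regular* if $s_i\in[-L,L]$ and its interval of radii meets $[\sqrt p-L,\sqrt p+L]$. Condition on the labels, the directions, the irregular samples, and the intervals $I$ of the regular samples. The regular $s_i$ are then independent. By the form of the chi density, each is uniform on its interval up to a factor $1+O(L\ell)+o(1)$.

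Resample the regular radii independently under this conditioning, and let $\tilde f$ be the new auxiliary vector. It has the same law as $\hat f$. No sample changes cell, and $K^\circ_{ij}$ changes by $O_\varepsilon(\ell)(1+|g_{ij}|)/p$. Since $\zeta$ is Lipschitz on each cell, $\|\tilde f-\hat f\|=O_\varepsilon(\ell)\sqrt n$ w.o.p.

Condition also on the resampled radii, and let $Y_D$ be the sum of $\tilde f_i$ over the regular $i$ with $s_i\in D$. Then $\sum_D\operatorname{Var}Y_D\le\|\tilde f\|^2\lesssim n$. For $D\subset I$,
$$\mathbb EY_D=\frac{|D|}{|I|}\Big(\sum_{i\text{ regular},\,s_i\in I}\tilde f_i+(O(L\ell)+o(1))\sum_{s_i\in I}|\tilde f_i|\Big).$$
By balance, $\sum_{s_i\in I}\tilde f_i=o_P(n)$. Also $|D|/|I|\le2\nu(D)/\nu(I)$. Cauchy–Schwarz therefore gives
$$\|\Pi\tilde f\|\lesssim\|\tilde f_{\rm irregular}\|+L\ell\sqrt n+o_P(\sqrt n).$$
Here the boundedly many $D$ that contain an endpoint of some $I$ are negligible, because the entries have bounded fourth moments. For the same reason, $\|\tilde f_{\rm irregular}\|/\sqrt n$ is small when $L$ is large. Letting $\ell\to0$ and then $L\to\infty$ proves (15).

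Now replace the labelled entries of $\hat f$ by those of $f_l-\bar f1_{n_l}$, a change of norm $O_P(1)$. Then shift the unlabelled entries in each $D$ by a constant, so that the total over $D$ vanishes. Call the result $\hat f^1$, and put $f^1=\hat f^1+\bar f1_n$. We have $f^1_l=f_l$ and $Pf^1=\hat f^1$, and (15) gives $\|\hat f^1-\hat f\|=o_P(\sqrt n)$.

For $t\in D$ we have $(1_t^T\hat f^1)^2\lesssim n^{3/5}\sum_{s_i\in D}(\hat f^1_i)^2$. Hölder's inequality gives $\int_D\varphi(t-r)dt\lesssim\nu(D)^{1/3}$. Hence
$$f^{1T}Nf^1=O_P\big(n^{-1/2+3/5-2/15+1}\big)=o_P(n).\tag{16}$$

#### Step 5: Comparison with the true scores

Work on the event $\|K\|\le\alpha-1$. By (14) and Lemma 6,
$$\alpha f^1_u=[P(KPf^1+\boldsymbol\zeta^1)]_u+\mathrm{res},\qquad\|\mathrm{res}\|\le(o_\varepsilon(1)+o_P(1))\sqrt n,$$
where $\zeta^1=\zeta-\zeta_{\hat f}$ has supremum and total variation $O_P(1)$.

The vector $w=f(\alpha)-f^1$ vanishes on the labelled set, and $\alpha f_u=[(PKP-N)f]_u$. Subtract the two equations and take the inner product with $w$. Since $N\succeq0$,
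$$\|w\|^2+\tfrac12w^TNw\le\tfrac12f^{1T}Nf^1+|w^TP\boldsymbol\zeta^1|+\|w\|\,\|\mathrm{res}\|.$$
This first gives $\|w\|^2+w^TNw=O_P(n)$. Then (B2) and (B1) give $w^TP\boldsymbol\zeta^1=o_P(n)$. With (16), we obtain $\|w\|\le(o_\varepsilon(1)+o_P(1))\sqrt n$.

Let $\varepsilon\to0$. The limiting equations are uniform contractions, so their solutions converge to those with the true kernels $a,b,v$. We obtain a process $(\mathfrak f_\alpha)_{\alpha\ge\alpha_0}$, Gaussian given $(y,s)$, with marginals (7). For any $\alpha_0\le\alpha_1\le\dots\le\alpha_m$, the joint empirical law of the scores converges to that of this process, in $\mathcal W_2$ and in probability, on the event $\|K\|\le\alpha_1-1$.

#### Step 6: Continuation in $\alpha$

Define
$$\alpha_*=\inf\{L:\limsup\mathbb P(\lambda_+\le L)>0\}.$$
It is finite by Proposition 1, and nonnegative because the diagonal of $\hat W$ is bounded. By definition, $\mathbb P(\lambda_+<\alpha_*-\delta)\to0$.

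Fix $L>\alpha_*$. Take $\alpha_1>\max(L,\alpha_0)$ so large that $\{\lambda_+\le L,\ \|K\|\le\alpha_1-1\}$ has probability bounded below along a subsequence. Consider the Banach space of continuous functions on $(-\infty,L]$ with finite norm
$$\|\phi\|_*=\sup_{x\le L}|(\alpha_1-x)\phi(x)|.$$
Let $\phi_\alpha(x)=1/(\alpha-x)$. When $\lambda_+\le L$, the spectral theorem gives, for any finite combination with $\alpha_j>L$,
$$\Big\|\sum_jt_jf_u(\alpha_j)\Big\|\le\Big\|\sum_jt_j\phi_{\alpha_j}\Big\|_*\,\|f_u(\alpha_1)\|.\tag{17}$$
By Step 5, the same inequality holds in $L^2$ for the $\mathfrak f_{\alpha_j}$ when all $\alpha_j\ge\alpha_1$. So $\phi_\alpha\mapsto\mathfrak f_\alpha$ extends to a bounded linear map on the closed span of $\{\phi_\alpha:\alpha\ge\alpha_1\}$.

The map $\alpha\mapsto\phi_\alpha$ is analytic on $(L,\infty)$. By the Hahn–Banach and identity theorems, this span contains $\phi_\alpha$ for every $\alpha>L$. We have thus continued $\mathfrak f_\alpha$ analytically in $L^2$, and with it its conditional mean and variance. Conditional Gaussianity is preserved under $L^2$ limits. By the identity theorem, the continuation does not depend on $L$ or $\alpha_1$.

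For $\alpha>L$, approximate $\phi_\alpha$ by finite combinations with $\alpha_j\ge\alpha_1$, and apply (17) and Step 5. Since $\alpha_1$ can be arbitrarily large, this proves convergence at $\alpha$ on the event $\lambda_+\le L$.

Finally, use the finitely many values $L=\alpha_*+j\delta/4\le1/\delta$ with $j\ge1$. With probability tending to one, each $\alpha$ in the theorem satisfies $\lambda_+\le L\le\alpha-\delta/2$ for one of them. In that range, $\|\partial_\alpha f_u\|\le2\|f_u\|/\delta$ and $\|f_u\|$ decreases in $\alpha$. This gives the uniformity. ∎

## Appendix B. Proof of Proposition 3

Put $\vartheta=1+\mu_0^2/4$. We first show that, for every $\epsilon'>0$ and all large $c$,
$$\mathbb P\big(\lambda_+\le(\vartheta\|\mathcal A\|+\epsilon')\,c\big)\to1.\tag{18}$$
We use the following bound (Vershynin, 2012, Remark 5.40). Consider a matrix with at most $n$ i.i.d. subgaussian rows in $\mathbb R^m$, of second moment matrix $\Gamma$. With probability at least $1-2e^{-m}$, its squared norm is at most $n\|\Gamma\|+O(\sqrt{nm}+m)$. The constant depends only on the subgaussian norm.

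Suppose the top eigenvalue of $\hat W$ is positive, and let $w$ be an associated eigenvector of norm $\sqrt n$. Then $Pw=w$ and $w^TNw\le n\|K\|$. So $w$ is balanced by (B2), and Lemma 6 gives
$$\lambda_+\le\lambda_{\max}(K^\circ)+o_\varepsilon(1)\,c+o_P(1).$$
Write $K^\circ=K^{\rm lin}+\tilde K$, where $K^{\rm lin}_{ij}=a_\varepsilon(s_i,s_j)x_i^Tx_j/p$ for $i\neq j$, and both diagonals are zero. Let $Q$ be the number of cells.

*The linear part.* Let $\phi=(\phi_1,\dots,\phi_Q)$ be orthonormal step functions that diagonalize the operator $\mathcal A_\varepsilon$ with kernel $a_\varepsilon$. Let $Y$ have rows $\phi(s_i)\otimes x_i$. Then
$$\lambda_{\max}(K^{\rm lin})\le\|\mathcal A_\varepsilon\|\,\|Y\|^2/p+O(1).$$
By Step 1, $s_i$ is asymptotically independent of any $Q$ unit linear forms in $x_i$. So the second moment matrix of the rows has norm at most $\vartheta+o(1)$, and
$$\lambda_{\max}(K^{\rm lin})\le\vartheta\|\mathcal A_\varepsilon\|\,c+O_\varepsilon(\sqrt c).$$

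*The remainder.* Freezing the cell of the row index costs a factor at most $Q$. Replacing $\chi_i$ by the Lipschitz function $2(\|x_i\|-\sqrt p)$ costs $o(1)$. Decouple rows from columns as in Lemma 7, and split the columns into at most $2c/L$ groups of size at most $Lp$, with $L$ fixed.

Given the column samples, the rows of $\sqrt p\,\tilde K$ in one group are i.i.d. Their subgaussian norm depends only on $L$ and $\varepsilon$. By (10), their second moment matrix has norm at most $1$. So for large $c$, each group of $\tilde K$ has squared norm at most $2c$, and $\|\tilde K\|\lesssim Qc/\sqrt L$. Choosing $\varepsilon$, then $L$, then $c$ proves (18).

Now fix $0<t<1/(\vartheta\|\mathcal A\|)$ and take $\alpha=c_u/t$. By (18), $\alpha\ge\lambda_++1$ with probability tending to one when $c_u$ is large.

Equation (5) reads $\xi=t/(1-t\Sigma/c_u)$. For large $c_u$, it is a contraction on a ball $\|\xi\|_\infty\le t'$, with $t<t'<1/(\vartheta\|\mathcal A\|)$. This remains true for all complex parameters of modulus at most $t$. System (6) gives $\beta=\tilde\beta\mu$, where
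$$\tilde\beta=\tfrac12c_l\sum_{j\ge0}(\vartheta\mathcal A\xi)^j\mathcal A1,$$
and the equation for $V$ is again a contraction. These solutions are analytic in the parameter, so they coincide with the continuation in Theorem 2. The asymptotic accuracy is therefore
$$\mathbb E\,\Phi\Bigg(\frac{\mu_0^2\,\tilde\beta(s)}{2\sqrt{\mu_0^2\tilde\beta(s)^2+V(s)}}\Bigg).$$
As $c_u\to\infty$, we have $\xi\to t$ and $V\to c_l\mathcal K1$.

Then let $t\uparrow1/(\vartheta\|\mathcal A\|)$. The kernel of $\mathcal K$ stays bounded, because $t\|\mathcal A\|\le1/\vartheta<1$. Since $a>0$, the number $\|\mathcal A\|$ is an eigenvalue of $\mathcal A$ with a bounded positive eigenfunction. Hence $\tilde\beta(s)\to\infty$ for every $s$, and the accuracy tends to $\Phi(\mu_0/2)$. ∎

## Appendix C. Matrix Equivalent for the Nearest Neighbor Graph

Let $\Omega_{ij}=\mathbf 1\{s_j<s_i\}$, and let $\circ$ denote the entrywise product.

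**Lemma 7.** Let $\mathcal P$ be a finite set of measurable functions $\Psi:\mathbb R^2\to[-1,1]$. Let $\tau\ge n^{-1/4}$ bound the subgaussian norm of $\Psi(s,G)$ for all $\Psi\in\mathcal P$, all $s$, and all Gaussian $G$ with mean in $[-1,1]$ and variance in $[\frac12,2]$. For $\Psi_1,\dots,\Psi_n\in\mathcal P$, put $Y_{ii}=0$ and
$$Y_{ij}=\Psi_i(s_j,g_{ij})-\int\Psi_i(s_j,\cdot)\,d\mathcal N(\bar g_{ij},\sigma_{ij}^2).$$
Then w.o.p., simultaneously for all choices of the $\Psi_i$,
$$\|Y\|+\|\Omega\circ Y\|\lesssim\tau\sqrt{(1+c)\,n\,(1+\log|\mathcal P|)},$$
with a constant independent of $c$.

*Proof.* We use the standard decoupling identity: a matrix with zero diagonal is four times the average of its restrictions to $I\times I^c$, over all $I\subset\{1,\dots,n\}$. It suffices to prove the bound w.o.p. for each $I$. Indeed, by Markov's inequality the fraction of exceptional $I$ is then at most $1/n$ w.o.p., and each has norm at most $2n$.

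Condition on the labels and on $(x_j)_{j\notin I}$. The rows $(g_{ij})_{j\notin I}$, $i\in I$, are independent Gaussian vectors. W.o.p., their covariance is at most $q$ times its diagonal, for some $1\le q\lesssim1+c$. For such a vector and nonnegative functions $F_j$, Chen, Dafnis and Paouris (2015, Theorem 1) prove that
$$\mathbb E\prod_jF_j(g_j)\le\prod_j\big(\mathbb EF_j(g_j)^q\big)^{1/q}.$$
Take exponentials for the $F_j$. For fixed $\Psi_i$ and unit vectors $w,w'$ supported on $I,I^c$, the variable $w^TYw'$ then has subgaussian norm $\lesssim\tau\sqrt q$.

Take a union bound over supports, $\frac14$-nets and choices of the $\Psi_i$. W.o.p., for every $m\ge n^{1/4}$, all submatrices with at most $m$ rows and columns have norm
$$\lesssim\tau\sqrt{q\,m\log(en|\mathcal P|/m)}.$$
The case $m=n$ bounds $\|Y\|$.

After sorting the $s_i$, the matrix $\Omega$ is triangular. Decompose it dyadically. Level $j$ consists of blocks of side at most $\lceil2^{-j}n\rceil$, with disjoint rows and columns, and the resulting bounds are summable in $j$. The diagonal blocks left at side $O(n^{1/4})$ have norm $O(n^{1/4})$. ∎

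**Proof of Lemma 6.**

*The thresholds.* Given $x_i$ and $y_j$, the variable $s_j-g_{ij}$ is a sum of $p$ independent terms in an eigenbasis of $C_{y_j}$. Its mean and variance are $d_1y_j$ and $\frac32$, up to errors equal to $p^{-1/2}$ times a subexponential function of $x_i$. Now $r_i$ is the $k$-th smallest of these variables. The Berry–Esseen and DKW inequalities thus give
$$\sum_i(r_i-r)^2=O_P(1),\qquad \max_i|r_i-r|\le\delta_n:=\frac{\log^2n}{\sqrt p}\quad\text{w.o.p.}$$
Below we use that the indicator of an event of probability $u\le\frac12$ has subgaussian norm $\lesssim(\log(1/u))^{-1/2}$.

*Symmetrization.* If $s_i-s_j>2\delta_n$, then $A_{ij}\ge A_{ji}$. Hence $W-\Omega\circ A-(\Omega\circ A)^T$ is dominated entrywise by
$$\mathbf 1\{|s_i-s_j|\le2\delta_n\}\ \mathbf 1\{|g_{ij}-s_j+r|\le3\delta_n\}.$$
Group the $s_i$ into intervals of length $n^{-1/4}$. The first factor is bounded by a block tridiagonal pattern, and restricting to this pattern multiplies norms by at most $3$. The centered part of the second factor has norm $o(\sqrt n)$ by Lemma 7. Its mean contributes $O(\delta_nn^{3/4})$ on the pattern. The difference therefore has norm $o(\sqrt n)$.

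*Freezing the thresholds.* Let $A(\theta)_{ij}=\mathbf 1\{g_{ij}\ge s_j-\theta_i\}$ for $i\ne j$. Cover $[r-\delta_n,r+\delta_n]$ by a grid of mesh $1/(\sqrt p\log n)$, which has $O(\log^3n)$ points. Let $\theta_i^-\le r_i\le\theta_i^+$ be adjacent grid points.

Apply Lemma 7 with $\tau\lesssim(\log n)^{-1/2}$ and $\log|\mathcal P|\lesssim\log\log n$. The centered parts of $A(\theta^+)-A(\theta^-)$ and of $\Omega\circ[A(\theta^-)-A(r)]$ have norm $o(\sqrt n)$.

The first matrix dominates $A-A(\theta^-)$, and its means are $o(p^{-1/2})$. The means of the second are $\Omega_{ij}\varphi(s_j-r)(r_i-r)+o(p^{-1/2})$. So, up to $o(\sqrt n)$ in norm,
$$\Omega\circ A=\Omega\circ A(r)+\big[\Omega_{ij}\varphi(s_j-r)(r_i-r)\big]_{ij}.$$

*Smoothing.* Apply Lemma 7 to $\Psi(s,g)=\mathbf 1\{g\ge s-r\}-\psi_s(g)$, for which $\tau=o_\varepsilon(1)$. By Cauchy–Schwarz against the likelihood ratio, replacing $\mathcal N(\bar g_{ij},\sigma^2_{ij})$ by $\mathcal N(0,1)$ changes each mean by at most $o_\varepsilon(1)(|\bar g_{ij}|+|\sigma_{ij}^2-1|)$. By (8), w.o.p.,
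$$\sum_{i\ne j}\big[\bar g_{ij}^2+(\sigma_{ij}^2-1)^2\big]\lesssim n^2/p.$$
This is where $\operatorname{tr}C\Delta=O(\sqrt p)$ is essential.

Since $\mathbb E_G\mathbf 1\{G\ge s_i\wedge s_j-r\}=H_{ij}$, we obtain the stated decomposition, with
$$S_{ij}=\frac{(r_i-r)\,\Omega_{ij}\,\varphi(s_j-r)}{\sqrt p}+\frac{\chi_i\,b_\varepsilon(s_i,s_j)}p.$$
The same estimates for $\Psi(s,g)=\psi_s(g)$, together with $\sum_i\chi_i^2\lesssim n$, bound $\|K^\circ\|$.

The Frobenius norm of $S$ is $O_P(1)$. If $w$ is balanced, summation by parts gives, uniformly in $i$,
$$|(Sw)_i|\le o_P(n)\big(|r_i-r|/\sqrt p+|\chi_i|/p\big).$$
So $\|Sw\|=o_P(\sqrt n)$. Finally, $(S^Tw)_i=\zeta_w(s_i)$, where
$$\zeta_w(s)=\frac{\varphi(s-r)}{\sqrt p}\sum_{j:\,s_j>s}(r_j-r)w_j+\frac1p\sum_j\chi_jw_j\,b_\varepsilon(s_j,s).$$
By Cauchy–Schwarz, its supremum and total variation are $O_P(1)$. ∎

**Proof of Proposition 1.** Lemma 6 gives $\|K\|=O_P(1)$, and (4) gives $\lambda_+\le\|K\|$. Let $w$ be the indicator of the unlabelled samples with $s_i>0$. Then $n^{-1}1_t^TPw$ converges to a positive function of $t$, so $w^TNw\gtrsim n^{3/2}$ with probability tending to one. By (4), $\|\hat W_{uu}\|\gtrsim n$. The reverse bound holds because $W$ has entries in $\{0,1\}$. ∎

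## References

- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.
- H. Chen and J. H. Friedman. A new graph-based two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* 112, 2017.
- W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 2015.
- X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2, 2013.
- Y. Do and V. Vu. The spectrum of random kernel matrices: universality results for rough and varying kernels. *Random Matrices Theory Appl.* 2, 2013.
- N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS* 110, 2013.
- V. Feofanov, M. Tiomoko and A. Virmaux. Random matrix analysis to balance between supervised and unsupervised learning under the low density separation assumption. *ICML*, 2023.
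- V. Leger and R. Couillet. A large dimensional analysis of multi-task semi-supervised learning. arXiv:2402.13646, 2024.
- M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.
- Z. Liao and R. Couillet. Inner-product kernels are asymptotically equivalent to binary discrete kernels. Preprint, 2019.
- Z. Liao, R. Couillet and M. W. Mahoney. Sparse quantized spectral clustering. *ICLR*, 2021.
- X. Mai and R. Couillet. A random matrix analysis and improvement of semi-supervised learning for large dimensional data. *JMLR* 19, 2018.
- X. Mai and R. Couillet. Consistent semi-supervised graph regularization for high dimensional data. *JMLR* 22, 2021; arXiv:2006.07575.
- M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11, 2010.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
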